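\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{d}}

\title{\bf Gaussian Cognitive Interference Channels with a Randomized
Primary Encoder: The Exact Secrecy Capacity at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian cognitive interference channel with a confidential message
is studied when the primary transmitter may randomize. Its randomness is
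unlimited and is known to the cognitive transmitter, but not to the
receivers. Any finite number of primary receivers eavesdrop separately
on the cognitive message. For fixed non-degenerate gains and a fixed
ratio of the two powers, the trade-off between the cognitive rate and
the equivocations, with no requirement on the primary rate, is
determined exactly at every signal-to-noise ratio (SNR) above a finite
threshold. White Gaussian jamming with a single layer of dirty-paper
coding is optimal among all codes. The secrecy capacity can lie strictly
below the bound that treats cognition and secrecy as separate
constraints, so a new converse is needed. It rests on a Gaussian
extremal theorem that holds for several observers simultaneously. The
same theorem gives, above an SNR threshold, the exact secrecy capacity
of the real two-antenna wiretap channel with one single-antenna receiver
and two or more single-antenna eavesdroppers, all in distinct directions.
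\end{abstract}

\section{Introduction}

A cognitive transmitter knows what a primary transmitter is about to
send. Liang, Somekh-Baruch, Poor, Shamai and Verd\'u \cite{Liang07}
asked how much such a transmitter can hide from the primary receiver, in
the sense of \cite{Wyner75,Csiszar78}. They found the
capacity-equivocation region when the cognitive receiver decodes both
messages and the primary encoder is deterministic. For the Gaussian
channel
\begin{equation}\label{eq:basic}
Y=X_1+aX_2+N_1,\qquad Z=bX_1+X_2+N,
\end{equation}
with primary receiver $Y$ and cognitive receiver $Z$, their secrecy rate
is zero if $|a|\ge1$. If $0<|a|<1$, it stays below $\log(1/|a|)$ at all
powers. Later work accounted for the randomness used by the stochastic
encoder \cite{Watanabe12} and changed the decoding and secrecy
requirements \cite{Farsani12}.

These low rates come from the deterministic primary encoder. Once the
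primary receiver has decoded its message, it can subtract $X_1$. A
randomized primary signal cannot be subtracted, and a cognitive
transmitter that knows this signal can code around it. The question is
then how the two transmitters should use this freedom. The primary
signal could be noise, a codeword that the cognitive receiver decodes, a
lattice point, or a superposition of these.

In this paper we answer the question at high SNR. For $a\ne0$ and
$ab\ne1$, and more generally for any finite number of primary receivers
in distinct directions, we determine the set of cognitive rates and
equivocations that are achievable with some primary rate. The result is
exact for all powers above a threshold, which depends on the gains and
on the power ratio. The primary transmitter should send white Gaussian
noise. The cognitive transmitter should use one Gaussian auxiliary
variable, whose coefficient differs in general from that of Costa
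\cite{Costa83}.

The difficulty is that the primary input must be independent of the
cognitive message. It therefore acts as one more eavesdropper, and a
noiseless one. Each eavesdropper alone admits a tight bound of the type
used in \cite{Khisti10}, but these bounds are attained by different
auxiliary variables. We show that no code does better than the Gaussian
compromise between them. For example, if $a=1$, $b=0$ and both powers
equal $P$, the secrecy capacity is
$\frac12\log(\frac34P+\frac{17}{18}+o(1))$. The separate bounds give
$\frac12\log(\frac34P+\frac76+o(1))$, and a deterministic primary
encoder gives zero.

We note that a helper whose randomness is unknown to the transmitter was
studied in \cite{Tang11,Xie14}; that is a different model. With shared
randomness, Li and Chen \cite{Li19} found the generalized degrees of
freedom of the symmetric channel. Our achievable scheme is the known one
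for wiretap channels with noncausal state
\cite{Mitrpant06,Chen08,Goldfeld20}. In those works the state is
i.i.d.\ by assumption, whereas our converse must cover every law of the
primary sequence. For several eavesdroppers, inner and outer bounds
appear in \cite{Liang09,Chia12}. They meet in special cases, such as
degraded channels, but not in general. The gap that we close resembles
the gap between $\frac12\log(\frac12+P)$ and $\frac12\log(1+P)$ in
two-way relaying \cite{Wilson10}. A related constraint on each of two
transmitters arises in private retrieval, for which an asymptotically
tight converse is given in \cite{Elimelech26}.

The proof draws on the auxiliary receivers of Gohari and Nair
\cite{Gohari22}, and on transportation inequalities, used in converses
by Polyanskiy and Wu \cite{Polyanskiy16} and in contraction arguments by
Marton \cite{Marton13}. It also uses an extension of Costa's concavity
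of entropy power \cite{Costa85} to a pair of receivers that are not
degraded.

Section~\ref{sec:model} defines the model. Section~\ref{sec:main}
states the region and derives it from an extremal theorem, which is
proved in Section~\ref{sec:extremal}. Section~\ref{sec:compound} applies
that theorem to compound wiretap channels.

\section{Channel Model}\label{sec:model}

All signals are real and all logarithms are natural. For $q\in\R^2$ and
a pair $X=(X_1,X_2)$ of scalars or of $n$-vectors, we write
$q\cdot X=q_1X_1+q_2X_2$.

\begin{definition}
The Gaussian cognitive interference channel with $m\ge1$ primary
receivers has the outputs
\[
Z=\bb\cdot X+N,\qquad Y_j=\ba_j\cdot X+N_j,\quad 1\le j\le m,
\]
where $\bb=(b,1)$ and the noises are i.i.d.\ standard Gaussian. Put
$\ba_0=(1,0)$. The channel is \emph{non-degenerate} if
$\bb,\ba_0,\ldots,\ba_m$ are pairwise linearly independent.
\end{definition}

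The channel \eqref{eq:basic} has $m=1$ and $\ba_1=(1,a)$. It is
non-degenerate exactly when $a\ne0$ and $ab\ne1$.

\begin{definition}
A code of length $n$ and rates $(R_1,R_2)$ consists of the following.
\begin{itemize}
\item Messages $W_1,W_2$, uniform on sets of sizes
$\lceil e^{nR_1}\rceil,\lceil e^{nR_2}\rceil$, and randomizing variables
$S,T$ with arbitrary laws. These four variables are independent.
\item A primary encoder $X_1^n=f_1(W_1,S)$ and a cognitive encoder
$X_2^n=f_2(W_1,W_2,S,T)$, with $\|X_i^n\|^2\le nP_i$ for $i=1,2$.
\item A decoder of $(W_1,W_2)$ from $Z^n$, and a decoder of $W_1$ from
each $Y_j^n$.
\end{itemize}
\end{definition}

The model of \cite{Liang07} is the case in which $m=1$ and $S$ is
constant. A tuple $(R_1,R_2,E_1,\ldots,E_m)$ of nonnegative numbers is
\emph{achievable} if some sequence of codes of rates $(R_1,R_2)$ has
vanishing average error probability and
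\[
E_j\le\liminf_{n\to\infty}\frac1nH(W_2|Y_j^n),\qquad 1\le j\le m.
\]

\begin{definition}
The \emph{cognitive rate-equivocation region} $\mathscr C$ is the
closure of the set of $(R_2,E_1,\ldots,E_m)$ that are achievable with
some $R_1\ge0$. The \emph{secrecy capacity} is
$C_s=\max\{R:(R,\ldots,R)\in\mathscr C\}$.
\end{definition}

\section{Main Results}\label{sec:main}

For $\alpha,\beta\in\R^2$, consider the input $X=\alpha V+\beta U$,
where $V$ and $U$ are independent standard Gaussian variables. Then
\begin{equation}\label{eq:gauss}
\begin{gathered}
I(V;Z)=\frac12\log\Big(1+\frac{(\bb\cdot\alpha)^2}{1+(\bb\cdot\beta)^2}\Big),
\qquad
I(V;Y_j)=\frac12\log\Big(1+\frac{(\ba_j\cdot\alpha)^2}{1+(\ba_j\cdot\beta)^2}\Big),\\
I(V;X_1)=\frac12\log\Big(1+\frac{\alpha_1^2}{\beta_1^2}\Big).
\end{gathered}
\end{equation}
We begin with the inner bound, which is essentially that of
\cite{Mitrpant06,Chen08}.

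\begin{lemma}\label{lem:ach}
For all gains and all positive powers, $\mathscr C$ contains
\begin{equation}\label{eq:region}
\mathscr R=\bigcup_{\substack{\alpha_i^2+\beta_i^2\le P_i,\ i=1,2\\ \beta_1\ne0}}
\left\{
\begin{array}{l}
(R_2,E_1,\ldots,E_m):\\
R_2\le I(V;Z)-I(V;X_1)\\
0\le E_j\le R_2\\
E_j\le I(V;Z)-I(V;Y_j),\quad 1\le j\le m
\end{array}\right\}.
\end{equation}
\end{lemma}

\begin{proof}
Take $R_1=0$. By continuity we may assume that $R_2>0$, that the power
constraints are strict, and that some $\tilde R<I(V;Z)$ satisfies
$\tilde R-R_2>I(V;X_1)$ and, whenever $E_j>0$,
$\tilde R-E_j>I(V;Y_j)$.

Draw an i.i.d.\ codebook of sequences $V^n$ of rate $\tilde R$, indexed
by binary strings. Let $W_2$ be the prefix of rate $R_2$, and let $A_j$
be the prefix of rate $E_j$. An \emph{ideal encoder} chooses the bits
after $W_2$ uniformly and sends $\alpha V^n+\beta U^n$, with fresh white
noise $U^n$.

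We use the soft-covering lemma \cite{Cuff13}. If a uniformly chosen word
of an i.i.d.\ codebook of rate above $I(V;O)$ is sent over a memoryless
channel from $V$ to $O$, then the expected total variation between the
output law and $p_O^n$ tends to zero. Together with the channel coding
theorem, this gives codebooks for which the following hold as
$n\to\infty$. The codeword is decoded from $Z^n$, and the power
constraints are met, with probability tending to one. The law of
$(W_2,X_1^n)$ approaches that of a uniform variable and an independent
i.i.d.\ Gaussian sequence in total variation. So does the law of
$(A_j,Y_j^n)$ whenever $E_j>0$.

In the actual code, $S=X_1^n$ is i.i.d.\ Gaussian. Transmitter 2 draws
$X_2^n$ from its ideal conditional law given $(W_2,X_1^n)$. An input
that violates its power constraint is replaced by zero. The actual and
ideal laws of the message and the inputs differ by $o(1)$ in total
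variation. Hence the error probability vanishes, and
$H(W_2|Y_j^n)\ge H(A_j|Y_j^n)\ge nE_j-o(n)$.
\end{proof}

Our main result is that this bound is exact at high SNR.

\begin{theorem}\label{th:main}
Fix a non-degenerate channel and $\pi_1,\pi_2>0$, and let $P_i=\pi_iP$.
There is a finite $P^*$ such that $\mathscr C=\mathscr R$ for every
$P\ge P^*$.
\end{theorem}

\begin{corollary}\label{cor:cs}
Under the assumptions of Theorem~\ref{th:main}, for $P\ge P^*$,
\[
C_s=\max_{\substack{\alpha_i^2+\beta_i^2\le P_i\\ \beta_1\neq0}}
\Big[I(V;Z)-\max\{I(V;X_1),I(V;Y_1),\ldots,I(V;Y_m)\}\Big].
\]
\end{corollary}

For the converse we treat $X_1$ and the $Y_j$ alike. Fix a vector
$\bb\in\R^2$ and finitely many vectors $\ba_j\in\R^2$, all pairwise
linearly independent, and numbers $\sigma_j\in\{0,1\}$. Let $W$ take
finitely many values, and let $X=(X_1^n,X_2^n)$ be bounded. Define
\[
Z=\bb\cdot X+N,\qquad O_j=\ba_j\cdot X+\sigma_jN_j,
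\]
where the noises are standard Gaussian $n$-vectors independent of
$(W,X)$. We call the $O_j$ \emph{observers}. Put
\[
K_{ik}=\frac1n\E\langle X_i^n,X_k^n\rangle,\qquad
\rho_j=\frac1n\big[I(W;Z)-I(W;O_j)\big].
\]

\begin{theorem}\label{th:extremal}
For each $\kappa\in(0,1)$ there is a finite $P^*$, depending only on
$\kappa$ and the vectors, with the following property. Suppose that
$P\ge P^*$ and $\kappa PI\preceq K\preceq\kappa^{-1}PI$. Then there is a
single-letter Gaussian input $\alpha V+\beta U$ with covariance $K$ such
that
\begin{equation}\label{eq:extremal}
\rho_j\le I(V;Z)-I(V;O_j)\qquad\text{for all $j$ simultaneously.}
\end{equation}
For fixed $P$, the pairs $(\alpha,\beta)$ can be taken from a compact
set, independent of $n$, on which every $\ba_j\cdot\beta$ is nonzero.
\end{theorem}

The condition on $K$ holds for all codes of interest.

\begin{lemma}\label{lem:cond}
Fix $A,\epsilon>0$. There is $\kappa\in(0,1)$ such that the following
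holds for all large $P$. If $\tr K\le AP$ and
$\rho_j\ge\frac12\log(\epsilon P)$ for two different observers, then
$\kappa PI\preceq K\preceq\kappa^{-1}PI$.
\end{lemma}

\begin{proof}
Take the noises independent, and let
$p_j=\min_x\frac1n\E\|\bb\cdot X-xO_j\|^2$. Then
\begin{equation}\label{eq:crude}
\rho_j\le\frac1nI(X;Z|O_j)\le\frac12\log(1+p_j),
\end{equation}
and
\[
p_j\,(\ba_j^TK\ba_j+\sigma_j^2)
=\det(\bb,\ba_j)^2\det K+\sigma_j^2\,\bb^TK\bb .
\]
Below, $C$ depends only on $A$, $\epsilon$ and the vectors. Both given
observers have $p_j\ge\epsilon P/2$, so
$\ba_j^TK\ba_j\le C(1+P^{-1}\det K)$. Their vectors span $\R^2$, so
$\tr K\le C(1+P^{-1}\det K)$. On the other hand,
$\epsilon P/2\le\bb^TK\bb\le C\tr K$. Thus $\det K\ge P^2/C$ for large
$P$. Together with $\tr K\le AP$, this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lem:ach}, only the converse remains. Given a sequence of
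codes, take $W=W_2$, $O_0=X_1^n$ and $O_j=Y_j^n$. Since $W_2$ is
independent of $X_1^n$, Fano's inequality gives
\begin{equation}\label{eq:fano}
R_2\le\rho_0+o(1),\qquad E_j\le\rho_j+o(1),\qquad E_j\le R_2 .
\end{equation}
In particular, $R_2\le\frac12\log(1+P_2)$ by \eqref{eq:crude}.

First consider Costa's choice: independent full-power Gaussian inputs,
with $V$ proportional to $X_2+\frac{P_2}{1+P_2}bX_1$. It has
$I(V;Z)-I(V;X_1)=\frac12\log(1+P_2)$. The coefficient vector of $V$
tends to the direction of $\bb$, which is parallel to no $\ba_j$, so
each $I(V;Y_j)$ stays bounded as $P\to\infty$. Hence
$I(V;Z)-I(V;Y_j)\ge\frac12\log(\epsilon P)$ for a fixed $\epsilon>0$ and
all large $P$. If every $E_j$ is at most $\frac12\log(\epsilon P)$, this
choice places the tuple in $\mathscr R$.

Otherwise, \eqref{eq:fano} shows that $\rho_0$ and some $\rho_j$ with
$j\ge1$ exceed $\frac12\log(\epsilon P)$ for all large $n$. We apply
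Lemma~\ref{lem:cond} and Theorem~\ref{th:extremal}, and pass to a
convergent subsequence of the pairs $(\alpha,\beta)$. The limit places
the tuple in $\mathscr R$. Only a compact family of pairs has been used,
so the closure of the achievable set also lies in $\mathscr R$.
\end{proof}

\section{Gaussian Extremality for Several Observers}\label{sec:extremal}

In this section we prove Theorem~\ref{th:extremal}. Constants $c,C>0$
and the constants implied by $O(\cdot)$ depend only on $\kappa$ and the
fixed vectors. In particular, they do not depend on $n$. We take $P$
sufficiently large throughout. Mutual informations, entropies,
divergences, second moments and squared Wasserstein distances of
$n$-vectors are all divided by $n$.

\subsection*{A. Preliminaries}

Put $\xi=K^{-1/2}X$, so that $\xi$ has second-moment matrix $I$. After
rescaling the observers,
\[
Z=g\cdot\xi+N,\qquad O_j=o_j\cdot\xi+\tau_jN_j,
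\]
where $c\sqrt P\le|g|\le C\sqrt P$, $|o_j|=1$ and
$0\le\tau_j\le C/\sqrt P$. The angles between the lines spanned by $g$
and the $o_j$ are all at least $c$.

The \emph{Gaussian model} is the one with $n=1$ and $\xi\sim\cN(0,I)$.
Its quantities carry the subscript $G$. For linear functions $A,A'$ of
$\xi$ and the noises, put
\[
D(A)=h_G(A)-h(A),\qquad D(A|A')=h_G(A|A')-h(A|A').
\]
The two models have the same second moments. Hence $D(A)$ is the
divergence of the law of $A$ from the corresponding i.i.d.\ Gaussian
law. Likewise, $D(A|A')$ is the mean divergence between the conditional
laws. Both are nonnegative.

Let $\dist$ denote the quadratic Wasserstein distance, and let
$\cN_t=\cN(0,tI_n)$. Convolving two laws with a common law does not
increase their distance. We also use
\begin{equation}\label{eq:transport}
\dist^2(p,\cN_t)\le2t\,D(p\|\cN_t),\qquad
D(p*\cN_t\|p'*\cN_t)\le\frac{\dist^2(p,p')}{2t}.
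\end{equation}
The first inequality is Talagrand's \cite{Talagrand96}. The second
follows from joint convexity of divergence, applied to an optimal
coupling.

Let $M$ be the $2\times2$ second-moment matrix of the estimation error
$\xi-\E[\xi|Z,W]$.

\begin{lemma}\label{lem:concave}
For every $q\in\R^2$, the output $J=q\cdot\xi+N_J$ with standard
Gaussian noise satisfies
\[
I(\xi;J|W)-I(\xi;Z|W)\le\frac12\log\big(1+q^TMq-g^TMg\big).
\]
\end{lemma}

\begin{proof}
Let $H=qq^T-gg^T$ and $G_t=\epsilon I+gg^T+tH$, for $0\le t\le1$ and
$\epsilon>0$. Let $f(t)$ be the mutual information, given $W$, between
$\xi$ and $G_t^{1/2}\xi$ observed in standard Gaussian noise. Let
$\Sigma_t$ be the $2n\times2n$ posterior covariance matrix of $\xi$
given this observation and $W$. The gradient and Hessian formulas for
mutual information in the matrix SNR \cite{Payaro09,Reeves18} state that
\[
f'(t)=\frac1{2n}\E\tr B_t,\qquad
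f''(t)=-\frac1{2n}\E\tr B_t^2,\qquad
B_t=\Sigma_t^{1/2}(H\otimes I_n)\Sigma_t^{1/2}.
\]
The matrix $B_t$ is the difference of two positive semidefinite matrices
of rank at most $n$. It therefore has at most $n$ positive and at most
$n$ negative eigenvalues. Applying the Cauchy--Schwarz inequality to the
eigenvalues that have the sign of the trace gives
$(\tr B_t)^2\le n\tr B_t^2$. Thus $f''\le-2(f')^2$, which says that
$e^{2f}$ is concave. It follows that
$e^{2f(1)}\le e^{2f(0)}(1+2f'(0))$. Now let $\epsilon\downarrow0$. For a
bounded input, the mutual information and the error matrix are
continuous in the matrix SNR, so $2f'(0)\to\tr MH$.
\end{proof}

We next describe the candidates for $V$. Let $v$ be $g/|g|$ rotated by
an angle $\theta$, and let $r$ be $v$ rotated by $\pi/2$. Put
\[
V=v\cdot\xi,\qquad U=r\cdot\xi,\qquad
\alpha=K^{1/2}v,\qquad\beta=K^{1/2}r .
\]
Write $q_v,q_r$ for the coordinates of $q\in\R^2$ in this basis. Thus
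$g_v=|g|\cos\theta$ and $g_r=-|g|\sin\theta$. Define
\[
\psi(q)=\frac{q_vq_r}{1+q_r^2},\qquad \psi_g=\psi(g),\qquad
k_j=\frac{o_{j,v}\,o_{j,r}}{\tau_j^2+o_{j,r}^2}.
\]
The right side of \eqref{eq:extremal} and its derivative are
\[
\Gamma_j(\theta)=\frac12\log\frac{1+|g|^2}{1+g_r^2}
-\frac12\log\frac{1+\tau_j^2}{o_{j,r}^2+\tau_j^2},\qquad
\Gamma_j'(\theta)=\psi_g-k_j .
\]
For $\theta$ in a fixed neighborhood of zero we have $|o_{j,r}|\ge c$.
There $k_j$ and its derivative are bounded, say $|k_j|\le B/2$ with
$B\ge1$. We restrict $\theta$ to
\[
\Theta=\big[-B/|g|^2,\;B/|g|^2\big].
\]
On $\Theta$ we have $g_r=O(P^{-1/2})$, $|\psi_g|\le B$ and
$d\psi_g/d\theta=-|g|^2(1+O(1/P))$. Also $\psi_g=0$ at $\theta=0$. Each
$\Gamma_j$ is therefore strictly concave on $\Theta$, with an interior
maximizer $\theta_j$ at which $\psi_g=k_j$.

\begin{lemma}\label{lem:matched}
Let $\theta\in\Theta$, and let $J=q\cdot\xi+N_J$, where $\psi(q)=k_j$
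and $|q_r|\le1$. Give $N_J$ and $N_j$ the correlation coefficient
$\tau_jq_r/o_{j,r}$ in each coordinate. Then
\[
I(W;J)-I(W;O_j)\le I_G(V;J)-I_G(V;O_j)-D(J|O_j).
\]
\end{lemma}

\begin{proof}
We drop the index $j$. The correlation is $O(P^{-1/2})$, so it is
admissible. We have
\[
I(W;J)-I(W;O)\le I(W;J|O)\le I(\xi;J|O)=I_G(\xi;J|O)-D(J|O).
\]
The variable $J-(q_r/o_r)O$ is a multiple of $V$ plus a noise
independent of $(\xi,O)$. Hence $I_G(\xi;J|O,V)=0$. Next put
\[
x=\frac{q_r(o_r^2+\tau^2)}{o_r(1+q_r^2)}.
\]
The variable $O-xJ$ is uncorrelated with $q_rU+N_J$. Its coefficient of
$V$ is $o_v-xq_v$, which vanishes because $\psi(q)=k$. In the Gaussian
model it is thus independent of $(V,J)$, and $I_G(V;O|J)=0$. These two
identities give $I_G(\xi;J|O)=I_G(V;J)-I_G(V;O)$.
\end{proof}

\subsection*{B. Proof of Theorem~\ref{th:extremal}}

Let $\Theta_j=\{\theta\in\Theta:\Gamma_j(\theta)\ge\rho_j\}$. By
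concavity this is a closed interval. It contains $\theta_j$, by
Lemma~\ref{lem:matched} with $q=g$. A common point of these intervals
gives \eqref{eq:extremal}. It also gives the compactness statement,
since the admissible pairs $(K,\theta)$ form a compact set on which
$|o_{j,r}|\ge c$. Finitely many intervals have a common point if every
two of them meet.

Suppose, then, that two of them are disjoint, and label them $\Theta_1$
and $\Theta_2$. Fix $\theta$ strictly between them. Then
\begin{equation}\label{eq:contra}
\rho_1>\Gamma_1(\theta),\qquad\rho_2>\Gamma_2(\theta),
\end{equation}
and the two numbers $\gamma_j=k_j-\psi_g=-\Gamma_j'(\theta)$ are nonzero
and have opposite signs.

Put
\[
\lambda=\frac1{1+g_r^2},\qquad s=\frac1{1-g_r^2},\qquad
u=r+\psi_gv,\qquad Q=u\cdot\xi-\lambda g_rZ=\lambda(U-g_rN).
\]
The vector $Q$ has second moment $\lambda$. In the Gaussian model it is
independent of $(Z,V)$. We measure the departure from this behavior by
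\[
\omega=\E\,\dist^2\Big(\operatorname{law}\big(Q+\sqrt s\,N'\,\big|\,Z,W\big),\;
\cN_{\lambda+s}\Big)<\infty,
\]
where $N'$ is independent standard Gaussian noise. We will deduce from
\eqref{eq:contra} that $0<\omega\le C\omega/P$, which is impossible for
large $P$.

Write
\[
u^TMu=\lambda-\Delta,\qquad u^TMv=\nu,\qquad v^TMv=\mu\ge0 .
\]
Here $\Delta$ is the second moment of $\E[Q|Z,W]$. The distance between
two laws is at least the distance between their means, so
$0\le\Delta\le\omega$.

\medskip
\noindent\emph{Step 1: An auxiliary receiver for each observer.}
Fix $j\in\{1,2\}$ and drop the index. Put
$\eta=|\gamma|/(4B)\in(0,\frac12)$. Let $F$ be the inverse of
$x\mapsto x/(1+x^2)$ on $[-\frac12,\frac12]$. It is Lipschitz, and
$g_r=F(\psi_g/g_v)$. Define $J=q\cdot\xi+N_J$ by
\[
q_v=(1-\eta)g_v,\qquad q_r=F(k/q_v).
\]
Then $\psi(q)=k$. Since $k/q_v-\psi_g/g_v=(\gamma+\eta\psi_g)/q_v$,
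\begin{equation}\label{eq:qr}
|q_r-g_r|\le C\eta/\sqrt P .
\end{equation}
We decompose
\begin{equation}\label{eq:three}
\rho=\big[I(\xi;Z)-I(\xi;J)\big]
+\big[I(\xi;J|W)-I(\xi;Z|W)\big]
+\big[I(W;J)-I(W;O)\big].
\end{equation}
The Gaussian values of the three brackets, with $V$ in place of $W$, add
up to $\Gamma(\theta)$. No bracket depends on the correlations between
the noises, so we may couple the noises differently in each.

The first bracket exceeds its Gaussian value by $D(J)-D(Z)$. Solving
$q=\zeta g+\delta u$ and using \eqref{eq:qr}, we find
\[
\delta=\frac{q_r-(1-\eta)g_r}{\lambda}=O(\eta/\sqrt P),\qquad
\zeta=1-\eta-\delta\lambda g_r=1-\eta+O(\eta/P).
\]
In particular, $1-\zeta^2-\delta^2s\ge\eta$. With independent standard
noise $N''$, we can realize $J$ as
\[
J=(\zeta+\delta\lambda g_r)Z+\delta Q+\sqrt{1-\zeta^2}\,N''.
\]
Data processing gives $D(J)\le D(Z)+D(J|Z)$. Conditioning also on $W$,
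with the same reference law, can only increase the last divergence. The
second inequality in \eqref{eq:transport} therefore gives
\begin{equation}\label{eq:first}
D(J)-D(Z)\le\frac{\delta^2\omega}{2(1-\zeta^2-\delta^2s)}
\le\frac{C\eta\omega}{P}.
\end{equation}

For the second bracket, write $q=q_ru+(q_v-\psi_gq_r)v$, and likewise
for $g$. We have
\[
q_r(q_v-\psi_gq_r)=\psi_g+\gamma(1+q_r^2),\qquad
g_r(g_v-\psi_gg_r)=\psi_g .
\]
Consequently,
\begin{align*}
1+q^TMq-g^TMg={}&\lambda(1+q_r^2)-(q_r^2-g_r^2)\Delta
+2\gamma(1+q_r^2)\nu\\
&-\big[(g_v-\psi_gg_r)^2-(q_v-\psi_gq_r)^2\big]\mu .
\end{align*}
By \eqref{eq:qr}, $|q_r^2-g_r^2|\le C\eta/P$, and the expression in
square brackets is at least $c\eta P$. The Gaussian value of the second
bracket in \eqref{eq:three} is $\frac12\log(\lambda(1+q_r^2))$. By
Lemma~\ref{lem:concave} and $\log(1+x)\le x$, that bracket exceeds this
value by at most
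\[
\frac{\gamma\nu}{\lambda}+\frac{C\eta\omega}{P}-c\eta P\mu .
\]

Lemma~\ref{lem:matched} bounds the third bracket. Adding the three
bounds and restoring the index, we obtain
\begin{equation}\label{eq:key}
0<\rho_j-\Gamma_j(\theta)\le\frac{\gamma_j\nu}{\lambda}
+\eta_j\Big(\frac{C\omega}{P}-cP\mu\Big)-D(J_j|O_j),\qquad j=1,2.
\end{equation}
For one of the two indices, $\gamma_j\nu=-4B\eta_j|\nu|$. Dividing that
inequality by $\eta_j$ shows that
\begin{equation}\label{eq:small}
\omega>0,\qquad |\nu|+P\mu\le C\omega/P .
\end{equation}
Substituting this into \eqref{eq:key} gives
\begin{equation}\label{eq:slack}
D(J_j|O_j)\le C\omega/P,\qquad j=1,2.
\end{equation}

\medskip
\noindent\emph{Step 2: Smoothed projections of the input are nearly Gaussian.}
Let
\[
l=2k_1v+r,\qquad L=l\cdot\xi+N_L,\qquad t=\frac1{2|l|^2},
\]
where $N_L$ is standard Gaussian. Note that $c\le t\le\frac12$. For a
unit vector $x$, put
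\[
w(x)=\dist\big(\operatorname{law}(x\cdot\xi)*\cN_t,\;\cN_{1+t}\big).
\]
Let $\vartheta\ge c$ be half the angle between the lines of $o_1$ and
$o_2$. Suppose that $j\in\{1,2\}$ and $|x\cdot o_j|\le\cos\vartheta$.

The vector $q$ that defines $J_j$ has length at least $c\sqrt P$, and
its direction is within $O(1/P)$ of that of $g$. Hence
$x=y_1q+y_2o_j$ with $y_1=O(P^{-1/2})$ and $y_2=O(1)$. The variable
$A=y_1J_j+y_2O_j$ equals $x\cdot\xi$ plus Gaussian noise of variance
$O(1/P)$, independent of $\xi$. In the Gaussian model, $A$ given $O_j$
has variance at most $2$ and mean $\varrho O_j$, where
$\varrho=x\cdot o_j+O(1/P)$. Thus $|\varrho|\le1-c$.

We have $D(A|O_j)=D(J_j|O_j)$. Apply Talagrand's inequality
conditionally on $O_j$ and use \eqref{eq:slack}. The law of $A$ is then
within distance $C\sqrt{\omega/P}$ of the law of $\varrho O_j$ plus
independent Gaussian noise, where the two laws have equal second
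moments. Add Gaussian noise to both until the first becomes
$\operatorname{law}(x\cdot\xi)*\cN_t$. The second then becomes
\[
\operatorname{law}(\varrho\,o_j\cdot\xi)*\cN_{1+t-\varrho^2}.
\]
Since $1+t-\varrho^2\ge\varrho^2t$, this law is within distance
$|\varrho|\,w(o_j)$ of $\cN_{1+t}$. Therefore
\begin{equation}\label{eq:contract}
w(x)\le C\sqrt{\omega/P}+(1-c)\,w(o_j).
\end{equation}

Use \eqref{eq:contract} with $(x,j)=(o_2,1)$ and with $(x,j)=(o_1,2)$,
and add. This gives $w(o_1)+w(o_2)\le C\sqrt{\omega/P}$. The vector
$l/|l|$ makes an angle of at least $\vartheta$ with one of the two
lines, so \eqref{eq:contract} also gives
$w(l/|l|)\le C\sqrt{\omega/P}$. The noise in $L/|l|$ has variance $2t$.
By \eqref{eq:transport},
\begin{equation}\label{eq:DL}
D(L)\le\frac{w(l/|l|)^2}{2t}\le\frac{C\omega}{P}.
\end{equation}

\medskip
\noindent\emph{Step 3: The bound on $\omega$.}
Since $\psi(l)=k_1$ and $l_r=1$, Lemma~\ref{lem:matched} applies to $L$
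and $O_1$. Subtracting its conclusion from the first inequality in
\eqref{eq:contra} gives
\[
I(W;Z)-I(W;L)>I_G(V;Z)-I_G(V;L).
\]
Expanding both sides as in \eqref{eq:three} and using $D(Z)\ge0$, we
obtain, for any coupling of the noises,
\begin{equation}\label{eq:lower}
I(\xi;L|Z,W)\ge I(\xi;L|W)-I(\xi;Z|W)\ge\frac12\log(2\lambda)-D(L).
\end{equation}
Give $N_L$ and $N$ the correlation coefficient $g_r$. Then
\[
s\,(L-g_rZ)=u\cdot\xi+\chi V+\sqrt s\,N',\qquad
\chi=s(2k_1-g_rg_v)-\psi_g=O(1),
\]
where $N'$ is standard Gaussian and independent of $(W,\xi,N)$. Let
$\hat V=\E[V|Z,W]$. The vector
\[
\tilde Q=Q+\chi(V-\hat V)+\sqrt s\,N'
\]
differs from $s(L-g_rZ)$ by a function of $(Z,W)$. Since
$2\lambda s=\lambda+s$, inequality \eqref{eq:lower} gives
\[
h(\tilde Q|Z,W)\ge\frac12\log\big(2\pi e(\lambda+s)\big)-D(L).
\]
The second moment of $\tilde Q$ is $\lambda+s+2\chi\nu+\chi^2\mu$.
Hence
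\[
\E\,D\big(\operatorname{law}(\tilde Q|Z,W)\,\big\|\,\cN_{\lambda+s}\big)
\le D(L)+C(|\nu|+\mu).
\]
Apply Talagrand's inequality, and remove the term $\chi(V-\hat V)$ by
the triangle inequality. By \eqref{eq:small} and \eqref{eq:DL},
\[
\omega\le C\big(D(L)+|\nu|+\mu\big)\le\frac{C\omega}{P}.
\]
Since $0<\omega<\infty$, this is a contradiction for $P>C$. Every two of
the intervals $\Theta_j$ therefore meet, and the theorem is proved.
\hfill$\square$

\begin{remark}
The separate bounds $\rho_j\le\Gamma_j(\theta_j)$ do not give
Corollary~\ref{cor:cs}. Take \eqref{eq:basic} with $a=1$, $b=0$ and
$P_1=P_2=P$, so that $O_0=X_1$ and $O_1=Y$. Estimating $X_2$ by $-X_1/2$
and by $Y/2$ gives, in the notation of \eqref{eq:crude},
\[
p_0\le K_{22}+K_{12}+\tfrac14K_{11},\qquad
p_1\le\tfrac14(K_{11}-2K_{12}+K_{22}+1).
\]
Thus $\frac13(p_0+2p_1)\le\frac34P+\frac16$. Both $p_j$ can be within
$O(1)$ of $\frac34P$ only if $K_{ii}=P-O(1)$ and $K_{12}=-P/2+O(1)$. For
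such $K$, the two displayed bounds are tight up to $o(1)$, and expansion
around $\theta_j$ gives
\[
e^{2\Gamma_j(\theta)}=1+p_j-\tfrac34\gamma_j^2+o(1),\qquad
|\gamma_0-\gamma_1|=\tfrac2{\sqrt3}+o(1).
\]
The minimum of $\frac13(\gamma_0^2+2\gamma_1^2)$ over $\theta$ is
$\frac8{27}+o(1)$, and a bounded change in $K_{12}$ equalizes the two
rates. Hence $C_s=\frac12\log(\frac34P+\frac{17}{18}+o(1))$. The
separate bounds set both $\gamma_j$ to zero and give
$\frac12\log(\frac34P+\frac76+o(1))$.
\end{remark}

\section{Implication for Compound Wiretap Channels}\label{sec:compound}

Suppose now that one stochastic encoder controls both inputs, subject to
$\|X_1^n\|^2+\|X_2^n\|^2\le nP$. Its message $W$ must be decoded from
$Z=\bb\cdot X+N$, where $\bb\in\R^2$. Secrecy requires
$\frac1nI(W;Y_j^n)\to0$ for each $Y_j=\ba_j\cdot X+N_j$, $1\le j\le m$.
This is a two-antenna compound wiretap channel \cite{Liang09}. The case
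$m=1$ is solved in \cite{Khisti10}.

\begin{theorem}\label{th:compound}
Let $m\ge2$, and let $\bb,\ba_1,\ldots,\ba_m\in\R^2$ be pairwise
linearly independent. There is a finite $P^*$ such that, for $P\ge P^*$,
the secrecy capacity is
\[
\max_{|\alpha|^2+|\beta|^2\le P}\ \min_{1\le j\le m}
\big[I(V;Z)-I(V;Y_j)\big],
\]
with the mutual informations given by \eqref{eq:gauss}.
\end{theorem}

\begin{proof}
The ideal encoder in the proof of Lemma~\ref{lem:ach}, with no condition
on $X_1$, achieves this rate. The choice $K=\frac P2I$, with $V$
proportional to $\bb\cdot X$, shows that the rate is at least
$\frac12\log(\epsilon P)$ for a fixed $\epsilon>0$.

Suppose that a larger rate $R$ were achievable. Fano's inequality and
the secrecy condition give $\rho_j\ge R-o(1)$ for every $j$. Since
$m\ge2$, Lemma~\ref{lem:cond} applies for large $n$.
Theorem~\ref{th:extremal} then bounds $\min_j\rho_j$ by the stated
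maximum, a contradiction.
\end{proof}

Thus Gaussian beamforming along $\alpha$ with artificial noise along
$\beta$, a strategy introduced in \cite{Goel08}, is exactly optimal for
these non-degraded channels at high SNR, once both vectors are
optimized.

\section{Conclusions}

We have determined the cognitive rate-equivocation region of
non-degenerate Gaussian cognitive interference channels above an SNR
threshold, when the primary transmitter shares unlimited randomness with
the cognitive transmitter. In this regime, no structured or decodable
primary signal improves on white Gaussian noise. The converse treats the
primary input as an additional eavesdropper, and it also settles the
two-antenna compound wiretap channel of Section~\ref{sec:compound} at
high SNR. We have not computed the threshold. The region below it, the
full trade-off with a prescribed positive primary rate, and the case of
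primary randomness unknown to the cognitive transmitter are not
determined here.

\end{document}
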